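# Eigenvalue Bias and Its Removal under Sensor Noise and Rank Truncation for Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mode decomposition (DMD) learns the eigenvalues of a dynamical system by regressing each snapshot on the previous one. Sensor noise corrupts the inputs of this regression and biases its eigenvalues. The accepted account of the bias is a truncated small-noise expansion, and the known consistency guarantees for corrections keep the dimension fixed. Yet DMD is mostly used when the dimension $d$ is at least comparable to the number of snapshots $N$. We characterize and correct the bias in this regime. The clean trajectory is low-rank but may be nonlinear or stochastic, the Gaussian noise need not be small, and the truncation rank may be bounded or proportional to $N$.

We derive the exact limits of all DMD eigenvalues outside an explicit noise disc. For latent dynamics $\Lambda$ they are eigenvalues of $H\Lambda$, and we compute the shrinkage matrix $H$ for white noise. Noise-corrected, forward-backward and total least-squares DMD all turn out to be inconsistent. We give a correction that needs no knowledge of the noise covariance and recovers true eigenvalues whenever any eigenvalue leaves the disc. It can succeed even below the detection threshold of principal component analysis (PCA).

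## 1 Introduction

Learning a spectrum from one trajectory is a basic task in system identification and Koopman operator learning. The standard estimator is DMD (Schmid, 2010; Tu et al., 2014). Its eigenvalues are read as frequencies and decay rates, so systematic errors in them lead to wrong conclusions about the system.

We observe snapshots $y_t=x_t+\xi_t\in\mathbb R^d$ for $t=1,\dots,N+1$, where $x_t$ is the state and $\xi_t$ is sensor noise. Put $Y=[y_1,\dots,y_N]$ and $Y_+=[y_2,\dots,y_{N+1}]$. Let $U_k\Sigma_kQ^T$ be the rank-$k$ truncated SVD of $Y$. DMD returns the eigenvalues of
$$\hat A=U_k^TY_+Q\Sigma_k^{-1}.$$

Dawson et al. (2016) posed the problem of characterizing and correcting the effect of noise on these eigenvalues. Their calculation expands a matrix inverse and discards terms that, as they note, need not have mean zero. It also identifies the noisy singular vectors with the clean ones, and explicitly sets aside the relation between the two. The survey of Colbrook (2023) still explains the bias through this expansion. Neither approximation is justified in high dimensions, which leaves the following questions.

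> **Q.1.** In high dimensions and at a non-vanishing noise level,
> (a) what is the bias of DMD,
> (b) do the standard corrections remove it, and
> (c) can it be removed without knowing the noise?
>
> **Q.2.** What do the answers say about the truncation rank?

**Contributions.**

- **Q.1 (a) (Exact Bias).** An $r\times r$ determinant, where $r$ is the rank of the clean trajectory, locates all eigenvalues outside the noise disc (Theorem 1). It is fully explicit for white noise (Theorem 2).
- **Q.1 (b) (Standard Corrections).** All three corrections of Dawson et al. fail on systems of order one or two (Theorem 3).
- **Q.1 (c) (A Consistent Correction).** Compressing higher lags onto the outlying eigenspace removes the bias (Theorem 4).
- **Q.2 (Truncation).** Keeping singular vectors that look like noise reduces the shrinkage. It also reveals dynamics that every rank $k=o(N)$ misses (Corollary 2).

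**Paper Structure.** Section 2 gives the model, Section 3 the results and Section 4 their consequences. The proofs are in Appendix A.

**DMD with Noise.** Hemati et al. (2017) and Askham & Kutz (2018) propose further noise-aware algorithms. Takeishi et al. (2017) and Wanner & Mezić (2022) obtain consistency from extra time lags when the number of observables is fixed. Prasadan & Nadakuditi (2020) analyze DMD with complete or missing data and call for a study of the noisy case. *We treat the noisy case with growing dimension and rank.*

**Koopman Operator Learning.** Kostic et al. (2023) prove spectral error bounds for kernel estimators of reversible dynamics with exactly observed states. *Our states are observed with error, and we find exact limits.*

**Regression with Noisy Inputs.** Kausik et al. (2023) compute the test error of least squares with low-rank-plus-noise inputs. Lemma 2 uses their device of holding the data fixed and using rotational invariance of the noise to reduce to $r\times r$ matrices. *Here the outputs are the shifted noisy inputs, and the target is a non-Hermitian spectrum.*

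**Random Matrices.** Locating outliers through a small determinant is standard (Tao, 2013; Benaych-Georges & Rochet, 2016). The radius of our noise disc is that of a truncated unitary matrix (Życzkowski & Sommers, 2000). Bykhovskaya & Gorin (2022) and Tieplova & Loubaton (2021) study Hermitian lag statistics of large time series. The PCA threshold and the bounded-rank case of Theorem 2 are known (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012), and our proof of that theorem is a spectral measure calculation of the kind in Noiry (2021). *The new step is to pass from singular subspaces to the eigenvalues of the fitted dynamics.*

**Limitations.** Our results are asymptotic. They need an exactly low-rank trajectory and Gaussian noise that is independent over time. We exclude $k/N\to1$ and do not describe the eigenvalues inside the noise disc. We do not claim that our correction has the lowest possible signal threshold. Theorem 3 concerns the algorithms of Dawson et al. as specified below, and does not cover their later variants.

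## 2 Problem Setup and Notation

Write $Y=X+\Xi$. Let $J\in\mathbb R^{N\times N}$ be the shift with $Je_t=e_{t+1}$ for $t<N$ and $Je_N=0$. Set
$$P=QQ^T,\qquad M_j=Q^TJ^jQ.$$
Limits are taken as $N\to\infty$, in probability for random quantities. "W.h.p." means with probability tending to one. A random matrix is *bounded* if its operator norm is at most a constant w.h.p.

**Assumptions about the data.** We ask that the trajectory span few directions, that its last snapshot not dominate, and that its autocorrelations settle.

**Assumption 1.** The $x_t$ are deterministic and may depend on $N$.

1. *Low rank:* $X$ has fixed rank $r$. Let the columns of $V\in\mathbb R^{N\times r}$ be an orthonormal basis of its row space.
2. *No terminal blow-up:* $x_{N+1}=Xv$ for some $v$ with $\|v\|\to0$.
3. *Autocorrelations:* $V^TJ^jV\to\Gamma_j$ for every $j\ge1$.

The third condition always holds along a subsequence. Random trajectories independent of the noise are covered by conditioning.

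**Assumptions about the noise and the rank.**

**Assumption 2.**

1. The $\xi_t$ are independent $\mathcal N(0,S)$ vectors. The eigenvalues of $S$ lie in a fixed compact subset of $(0,\infty)$.
2. The rank satisfies $r\le k\le d$ and $k/N\to\kappa\in[0,1)$.

**Comparison with assumptions in prior work.** Dawson et al. use the same noise model with $S$ a multiple of the identity, and take the noise to be small. Our assumptions place no restriction on the signal strength and no upper bound on $d$.

**Terminology.**

- The *overlap* is $H_N=V^TPV$.
- The *noise disc* is $\{|z|\le\sqrt\kappa\}$. Eigenvalues that stay away from it are *outliers*.
- The trajectory is *Markov* with dynamics $\Lambda$ if $\Gamma_j=\Lambda^j$ for all $j$.
- The *white proportional regime* is the case $S=I$, $d/N\to c\in(0,\infty)$ and $V^TX^TXV/N\to\Theta\succ0$. The eigenvalues $\theta$ of $\Theta$ are signal-to-noise ratios. PCA detects a direction exactly when $\theta>\sqrt c$.

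### 2.1 Models Captured

Let $x_t=C_Ns_t$ with $s_t\in\mathbb R^r$ and $C_N$ injective.

**Linear Systems.** Suppose $s_{t+1}=As_t$ and the $s_t$ span $\mathbb R^r$. Assumption 1.2 holds if $A$ is stable or similar to an orthogonal matrix. We have $V^TJ=\Lambda_NV^T-V^Tve_N^T$ with $\Lambda_N$ similar to $A$. So the trajectory is Markov, and $\Lambda$ has the eigenvalues of $A$.

**Stochastic Systems and Koopman Invariant Observables.** Suppose $s_t$ is stationary and ergodic, $\mathbb E s_ts_t^T$ is finite and invertible, and $\mathbb E[s_{t+1}\mid\text{past}]=As_t$. By the ergodic theorem, almost every path satisfies Assumption 1 and is Markov with $\Lambda$ similar to $A$.

**General Nonlinear Systems.** If the condition on the conditional mean is dropped, Assumption 1 still holds. The $\Gamma_j$ are then the whitened autocovariances of $s_t$.

## 3 Theoretical Results

Assumptions 1 and 2 are in force throughout.

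**Theorem 1 (Limits of the DMD Eigenvalues).** *Suppose $H_N\to H$ for a deterministic $H$. Define*
$$f(z)=\det\big(I_r-(H-\kappa I_r)\Phi(z)\big),\qquad \Phi(z)=\sum_{j\ge1}\kappa^{j-1}z^{-j}\Gamma_j,$$
*with $0^0=1$. Let $\rho>\sqrt\kappa$ be such that $f$ has no zero on $|z|=\rho$. Then w.h.p. $\hat A$ has as many eigenvalues in $|z|>\rho$ as $f$ has zeros there, counted with multiplicity. These eigenvalues converge to those zeros.*

*Proof Sketch.* Up to a boundary term, $\hat A$ has the nonzero eigenvalues of $PJ$. By rotational invariance, $P$ is a perturbation of rank at most $2r$ of a uniformly random projection $P_0$. We show that the resolvent of $P_0J$ is bounded away from the noise disc, so the outliers solve a determinant equation of bounded size. All positive powers of $J$ have trace zero. This lets us replace $P_0$ by its mean in each Laurent coefficient of that equation. ∎

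**Corollary 1 (Markov Trajectories).** *If $\Gamma_j=\Lambda^j$, the outliers converge to the eigenvalues of $H\Lambda$ outside the noise disc.*

To compute $H$, let $c_\pm=(1\pm\sqrt c)^2$ and let
$$\mu_c=(1-c)_+\delta_0+\frac{\sqrt{(c_+-x)(x-c_-)}}{2\pi x}\mathbf 1_{[c_-,c_+]}(x)\,dx$$
be the Marchenko–Pastur limit of $\Xi^T\Xi/N$. Define $t_\kappa\in[c_-,c_+]$ by $\mu_c((t_\kappa,\infty))=\kappa$.

**Theorem 2 (Shrinkage under White Noise).** *In the white proportional regime, $H_N\to h_\kappa(\Theta)$, where*
$$h_\kappa(\theta)=1-\int_{[0,t_\kappa]}\frac{c+\theta}{(1+\theta)(c+\theta)-\theta x}\,\mu_c(dx).$$
*In particular,*
$$h_0(\theta)=\frac{(\theta^2-c)_+}{\theta(1+\theta)},\qquad h_c(\theta)=\frac{\theta+c}{\theta+1}\quad\text{(no truncation, }c<1).$$

**Comments on the Expression.** The expansion of Dawson et al. predicts the shrinkage factor $1-1/\theta$ at every rank. The true factor is $1-(1-\kappa)/\theta+O(\theta^{-2})$, so their prediction is off at first order when $\kappa>0$. Also, $h_\kappa<1$ gives $|\det H\Lambda|<|\det\Lambda|$ for invertible $\Lambda$. Hence no admissible rank makes the outliers converge to the spectrum of $\Lambda$.

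**The Standard Corrections.** We run the corrections of Dawson et al. on the reduced data $\tilde Y=U_k^TY$ and $\tilde Y_+=U_k^TY_+$, with the true rank $k=r$ and the true noise level.

- *Noise-corrected DMD* uses $\hat A(I-N\Sigma_k^{-2})^{-1}$.
- *Forward-backward DMD* uses a square root of $\hat A(\tilde Y\tilde Y_+^\dagger)^{-1}$.
- *Total least-squares DMD* uses the matrix whose graph is the leading $k$-dimensional left singular subspace of $\binom{\tilde Y}{\tilde Y_+}$.

**Theorem 3 (Inconsistency of the Standard Corrections).** *Work in the white proportional regime, and let $u_1,u_2$ be orthonormal.*

*(a) Let $x_t=\sqrt{N\theta(1-\lambda^2)}\,\lambda^{t-1}u_1$ with $0<\lambda<1$ and $\theta>\sqrt c$. The noise-corrected and forward-backward estimates satisfy*
$$\hat\lambda_{\rm nc}\to\lambda\Big(1-\frac{c(c+2\theta)}{\theta(\theta^2+c\theta+c)}\Big)<\lambda,\qquad \hat\lambda_{\rm fb}^2\to1-h_0(\theta)(1-\lambda^2)>\lambda^2 .$$

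*(b) Let $x_t=\sqrt{2\theta_1}\cos(\omega t)u_1+\sqrt{2\theta_2}\sin(\omega t)u_2$ with $\theta_1>\theta_2>\sqrt c$ and $0<\omega<\pi/2$. The total least-squares eigenvalues converge to $e^{\pm i\omega'}$ for some $0<\omega'<\omega$.*

**Removing the Bias.** Fix $\rho>\sqrt\kappa$. Let $\Pi$ be the spectral projector of $M_1$ for its eigenvalues of modulus above $\rho$. Let $R$ be an orthonormal basis of the range of $\Pi$, and put
$$L=R^*\Pi,\qquad B_j=LM_jR .$$
If $\Pi$ has rank $r$, we output the eigenvalues of $B_1^{-1}B_2$.

With fewer outliers we apply the realization step of Ho & Kalman (1966). Form the block Hankel matrices $\mathcal H_i=[B_{a+b-1+i}]_{a,b=1}^r$ for $i=0,1$. Let $\mathcal U\mathcal D\mathcal V^*$ be the part of the SVD of $\mathcal H_0$ with singular values above a threshold $\tau$. Set $\hat\Lambda=\mathcal D^{-1}\mathcal U^*\mathcal H_1\mathcal V$.

**Theorem 4 (A Consistent Correction).** *Let the trajectory be Markov with dynamics $\Lambda$.*

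*(a) Fix $\epsilon>0$. W.h.p., if $\Pi$ has rank $r$, then the eigenvalues of $B_1^{-1}B_2$ match those of $\Lambda$ to within $\epsilon$.*

*(b) Suppose $H_N\to H$, and $H\Lambda$ has $s\ge1$ eigenvalues outside the circle $|z|=\rho$ and none on it. Then $\Pi$ has rank $s$ w.h.p. For every sufficiently small fixed $\tau$, the eigenvalues of $\hat\Lambda$ converge to $q$ of the eigenvalues of $\Lambda$, counted with multiplicity, where $s\le q\le r$.*

Neither estimator uses $S$ or $H$. Given $r$, the rank condition in (a) can be checked on the data.

**Corollary 2 (Recovery below the PCA Threshold).** *Consider Markov trajectories with invertible $\Lambda$ in the white proportional regime. There are $\theta_*<\sqrt c$, $\kappa>0$ and $\rho$, depending only on $c$ and $\sigma_{\min}(\Lambda)$, such that the following hold whenever the eigenvalues of $\Theta$ lie in $[\theta_*,\sqrt c]$.*

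1. *For $k=o(N)$, all DMD eigenvalues tend to zero.*
2. *For $k/N\to\kappa$, the eigenvalues of $B_1^{-1}B_2$ converge to all $r$ eigenvalues of $\Lambda$.*

## 4 Insights for Learning Dynamics from Noisy Snapshots

**Choice of Rank.** A common rule keeps only singular values above the noise floor (Gavish & Donoho, 2014), which gives $\kappa=0$. Since $h_\kappa$ increases with $\kappa$, this rule produces the most shrinkage. When $\Theta=\theta I$, a mode $\lambda$ produces an outlier exactly when
$$|\lambda|\,h_\kappa(\theta)>\sqrt\kappa .$$
A larger rank therefore trades less shrinkage against a larger disc.

The gain can be substantial. For $c>1$ and $\kappa\uparrow1$, Theorem 2 gives
$$\frac{1-h_\kappa(\theta)}{1-\kappa}\to\frac{c+\theta}{(\theta+\sqrt c)^2}.$$
Since $(1-\sqrt\kappa)/(1-\kappa)\to1/2$, an undamped mode is visible at some rank once $(\theta+\sqrt c)^2>2(c+\theta)$. For large $c$ this needs only $\theta\approx0.41\sqrt c$.

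**Bias in Frequencies.** For the orbit in Theorem 3(b), put $h_i=h_\kappa(\theta_i)$. Then $H\Lambda$ has determinant $h_1h_2$ and trace $(h_1+h_2)\cos\omega$. If $h_1\ne h_2$ and $\omega$ is small, its eigenvalues are real. Noise can thus turn a slow oscillation into two pure decays.

**Nonlinear Trajectories.** DMD fits a single lag, but for $\kappa>0$ its outliers depend on all lags. For a standing wave, with $r=1$ and $\Gamma_j=\cos j\omega$, the equation $f(z)=0$ becomes
$$z^2-(H+\kappa)z\cos\omega+H\kappa=0.$$
Non-real roots have modulus $\sqrt{H\kappa}\le\sqrt\kappa$. So no admissible rank produces an oscillating outlier.

## 5 Conclusion and Future Work

For low-rank trajectories in Gaussian sensor noise, we determined the bias of DMD and showed that three standard corrections leave a residual bias. For Markov trajectories, we removed the bias whenever an outlier is present. Natural next steps are convergence rates, non-Gaussian or temporally correlated noise, and delay embeddings.

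## References

- Askham, Kutz (2018). Variable projection methods for an optimized dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*
- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Benaych-Georges, Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
- Benaych-Georges, Rochet (2016). Outliers in the single ring theorem. *Probab. Theory Relat. Fields.*
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Bykhovskaya, Gorin (2022). Cointegration in large VARs. *Ann. Statist.*
- Colbrook (2023). The multiverse of dynamic mode decomposition algorithms. arXiv:2312.00137.
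- Dawson, Hemati, Williams, Rowley (2016). Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition. *Exp. Fluids.*
- Gavish, Donoho (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory.*
- Hemati, Rowley, Deem, Cattafesta (2017). De-biasing the dynamic mode decomposition for applied Koopman spectral analysis of noisy datasets. *Theor. Comput. Fluid Dyn.*
- Ho, Kalman (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik.*
- Kausik, Srivastava, Sonthalia (2023). Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297.
- Kostic, Lounici, Novelli, Pontil (2023). Sharp spectral rates for Koopman operator learning. *NeurIPS.*
- Lehner (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*
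- Noiry (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.*
- Prasadan, Nadakuditi (2020). Time series source separation using dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*
- Schmid (2010). Dynamic mode decomposition of numerical and experimental data. *J. Fluid Mech.*
- Takeishi, Kawahara, Yairi (2017). Subspace dynamic mode decomposition for stochastic Koopman analysis. *Phys. Rev. E.*
- Tao (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Relat. Fields.*
- Tieplova, Loubaton (2021). On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series. arXiv:2110.11627.
- Tu, Rowley, Luchtenburg, Brunton, Kutz (2014). On dynamic mode decomposition: theory and applications. *J. Comput. Dyn.*
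- Wanner, Mezić (2022). Robust approximation of the stochastic Koopman operator. *SIAM J. Appl. Dyn. Syst.*
- Życzkowski, Sommers (2000). Truncations of random unitary matrices. *J. Phys. A.*

## Appendix A Proofs

We use two standard facts about Gaussian matrices. The first is the Marchenko–Pastur law, with convergence of the extreme nonzero eigenvalues to $c_\pm$. The second is that the singular values of a standard Gaussian $n\times m$ matrix, $n\ge m$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

### A.1 Proof of Theorem 1 and Corollary 1, Limits of the DMD Eigenvalues

Since $Y_+=YJ+y_{N+1}e_N^T$ and $U_k^TY=\Sigma_kQ^T$, we have
$$\tilde Y_+=\Sigma_k(Q^TJ+be_N^T),\qquad \Sigma_k^{-1}\hat A\Sigma_k=M_1+be_N^TQ,\qquad b=\Sigma_k^{-1}U_k^Ty_{N+1}.\tag{1}$$

**Lemma 1.** *The vector $b$ is bounded, and $\|b\|\to0$ if $\kappa=0$. If $u$ is bounded and $(Y,u)$ is independent of $\xi_{N+1}$, then $u^Tb\to0$.*

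*Proof.* Let $V_\perp$ complete $V$ to an orthonormal basis. Then $\sigma_k(Y)\ge\sigma_k(\Xi V_\perp)$, and $S^{-1/2}\Xi V_\perp$ is standard Gaussian of size $d\times(N-r)$. Apply the singular value bound to $k$ of its rows if $d\le4N$, and to the whole matrix otherwise. This shows that $\sqrt{N+d}\,\Sigma_k^{-1}$ is bounded.

Now
$$\Sigma_k^{-1}U_k^Tx_{N+1}=Q^Tv-\Sigma_k^{-1}U_k^T\Xi v\to0,$$
because $\|\Xi v\|=O_P(\sqrt d\,\|v\|)$. Given $(Y,u)$, the rest of $b$ is a centered Gaussian vector in $\mathbb R^k$, whose covariance is w.h.p. at most $(C/N)I$. All three claims follow. ∎

**Lemma 2.** *On an extension of the probability space,*
$$P=\Psi\Psi^T+FF^T,\qquad\Psi=VH_N^{1/2}+W(I-H_N)^{1/2},\tag{2}$$
*where $[W,F]$ is a uniformly random orthonormal $k$-frame in $V^\perp$, independent of $H_N$. Here $W$ has $r$ columns, and $(Y,W,F)$ is independent of $\xi_{N+1}$.*

*Proof.* For large $N$ we have $r\le k\le N-r$. The cosine–sine decomposition then writes any rank-$k$ projection with overlap $H_N$ in the form (2), for some frame.

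Let $O$ be an independent uniformly random orthogonal matrix with $OV=V$. We have $XO^T=X$, and $\Xi O^T$ has the law of $\Xi$. Hence $OPO^T$ has the law of $P$. It has the same overlap, and its frame $O[W,F]$ is uniform and independent of that overlap. Equality in law transfers this representation to $P$, using only $P$ and extra randomness. ∎

#### A.1.1 Small ranks, $\kappa=0$

**Lemma 3.** *Let $\kappa=0$ and $H_N\to H$. In the basis $[\Psi,F]$,*
$$M_j=\operatorname{diag}(H^{1/2}\Gamma_jH^{1/2},0)+o_P(1)$$
*in operator norm, for each $j\ge1$.*

*Proof.* Let $\mathcal F=[W,F]$. For deterministic $x$ we have $\mathbb E\|\mathcal F^Tx\|^2\le k\|x\|^2/(N-r)$. So $\mathcal F^TJ^jV$ and $V^TJ^j\mathcal F$ tend to zero.

For unit vectors $u,u'$, the quantity $u^T\mathcal F^TJ^j\mathcal Fu'$ is $2$-Lipschitz in $\mathcal F$. Its mean is $O(1/N)$ because $\operatorname{tr}J^j=0$. By concentration on the Stiefel manifold, its modulus exceeds $\epsilon$ with probability at most $2e^{-c_\epsilon N}$. A union bound over $9^{2k}=e^{o(N)}$ pairs from a $1/4$-net gives $\|\mathcal F^TJ^j\mathcal F\|\to0$. Substituting (2) proves the claim. ∎

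#### A.1.2 Proportional ranks, $\kappa>0$

Let $H_0$ be the overlap of an independent uniformly random rank-$k$ projection, so that $H_0\to\kappa I$. Define $P_0$ by (2), with the same frame and with $H_0$ in place of $H_N$. By the argument of Lemma 2, $P_0$ is uniformly random.

Put $\Delta=P_0-\kappa I$ and $E=[V,W]$. Then
$$P=P_0+E\Omega E^T,\qquad W=\frac{\Delta V}{\sqrt{\kappa(1-\kappa)}}+o_P(1),\tag{3}$$
where $\|\Omega\|\le1$ and the upper left $r\times r$ block of $\Omega$ is $H_N-H_0$. The second identity follows from $P_0V=VH_0+W(H_0-H_0^2)^{1/2}$.

We need one published result.

**Fact** (Bandeira, Boedihardjo & van Handel, 2023, Theorem 1.2). *Let $\mathcal X=A_0+\sum_ig_iA_i$, with Hermitian $n\times n$ coefficients and independent standard Gaussians $g_i$. Let $\mathcal X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes\mathsf s_i$, with free standard semicirculars $\mathsf s_i$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. With probability at least $1-e^{-t^2}$, the spectrum of $\mathcal X$ lies within*
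$$C\big(\sqrt{\mathsf v\sigma}\,(\log n)^{3/4}+\mathsf vt\big)$$
*of the spectrum of $\mathcal X_{\rm free}$, where $C$ is universal.*

**Lemma 4.** *For every $\rho>\sqrt\kappa$, $\sup_{|z|\ge\rho}\|(z-P_0J)^{-1}\|$ is bounded.*

*Proof.* In this proof $\kappa$ stands for $k/N$, and $\operatorname{tr}_N=N^{-1}\operatorname{tr}$. Write $P_0=Q_0Q_0^T$ with $Q_0=G(G^TG)^{-1/2}$, where $G\in\mathbb R^{N\times k}$ has independent $\mathcal N(0,1/N)$ entries. For $|w|\le1/\rho$ put
$$D=I-wJ,\qquad\mathcal L=\begin{pmatrix}I_N&G\\G^TD&0\end{pmatrix}.$$

We first invert the free model of $\mathcal L$ on Fock space, a technique due to Lehner (1999). Realize the semicirculars as $\ell_{ij}+\ell_{ij}^*$, where $\ell_{ij}^*\ell_{i'j'}=\delta_{ii'}\delta_{jj'}$. Let $\mathsf a$ and $\mathsf b$ be the $N\times k$ operator matrices with entries $\ell_{ij}/\sqrt N$ and $\ell_{ij}^*/\sqrt N$. For every scalar $N\times N$ matrix $B$,
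$$\mathsf a^*B\mathsf a=\operatorname{tr}_N(B)I_k,\qquad\mathsf b\mathsf b^*=\kappa I_N.\tag{4}$$
Define
$$K=D(I-\kappa wJ)^{-1}=I-(1-\kappa)\sum_{j\ge1}\kappa^{j-1}w^jJ^j,$$
so that $\operatorname{tr}_NK=1$. Multiplying out with (4) verifies
$$\mathcal L_{\rm free}=\begin{pmatrix}I&\mathsf a+\mathsf b\\(\mathsf a+\mathsf b)^*D&0\end{pmatrix}=\begin{pmatrix}I&-\frac{\mathsf b}{1-\kappa}\\(1-\kappa)\mathsf a^*K&I\end{pmatrix}\begin{pmatrix}\frac{I-\kappa wJ}{1-\kappa}&\mathsf a\\\mathsf b^*D&-(1-\kappa)I\end{pmatrix}.$$

The upper left blocks of the two factors have bounded inverses. Their Schur complements are $I+\mathsf a^*K\mathsf b$ and $-(1-\kappa)(I+\mathsf b^*K\mathsf a)$. Distinct powers of $J$ are orthogonal for the trace inner product, so (4) gives
$$\|\mathsf a^*K\mathsf b\|^2=\|\mathsf b^*K\mathsf a\|^2=\kappa\operatorname{tr}_N(K^*K)\le\kappa+\frac{\kappa(1-\kappa)^2|w|^2}{1-\kappa^2|w|^2}=1-\frac{(1-\kappa)(1-\kappa|w|^2)}{1-\kappa^2|w|^2}.$$
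The right side stays below a constant less than one. Thus $\|\mathcal L_{\rm free}^{-1}\|\le C$, uniformly in $w$ and in large $N$.

Apply the Fact to the Hermitian dilation of $\mathcal L$. Here $\sigma=O(1)$. Also $\mathsf v=O(N^{-1/2})$, since $G\mapsto\mathcal L$ is $O(1)$-Lipschitz in Frobenius norm. For each $w$ we get $\sigma_{\min}(\mathcal L)\ge1/(2C)$ w.h.p. The matrix $\mathcal L$ is $\|G\|$-Lipschitz in $w$, so a fixed finite net gives a bound for all $w$ at once.

The lower right block of $\mathcal L^{-1}$ is $-(G^TDG)^{-1}$. The identity
$$(I-wP_0J)^{-1}=I+wG(G^TDG)^{-1}G^TJ,$$
with $w=1/z$, finishes the proof. ∎

**Lemma 5.** *For bounded deterministic vectors $x,x'$, fixed $l\ge0$ and fixed $i_1,\dots,i_l\ge1$,*
$$x^T\Delta J^{i_l}\Delta\cdots J^{i_1}\Delta x'\to0 .$$

*Proof.* We condition step by step, as in Bolthausen (2014). Put $u_0=x'$ and $u_{m+1}=J^{i_{m+1}}\Delta u_m$. Let $\mathcal S_m$ be the span of the vectors $u_n,P_0u_n$ for $n<m$, and let $\mathscr F_m$ be the $\sigma$-field they generate. Then $u_m$ is $\mathscr F_m$-measurable and $\mathcal S_m$ is invariant under $P_0$.

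Conjugating $P_0$ by a rotation that fixes $\mathcal S_m$ pointwise leaves these vectors unchanged. Given $\mathscr F_m$, the restriction of $P_0$ to $\mathcal S_m^\perp$ is therefore a uniformly random projection of rank $k-O(1)$.

We show by induction that the projection of $u_m$ on $\mathcal S_m$ is $o_P(1)$. This is trivial for $m=0$. Assume it for $m$, and let $u_m^\perp$ be the component of $u_m$ in $\mathcal S_m^\perp$. Then
$$P_0u_m^\perp=(\kappa+o_P(1))u_m^\perp+g_m,$$
where $g_m$ is bounded and, given $\mathscr F_m$, rotationally invariant in $(\mathcal S_m+\mathbb Ru_m)^\perp$. Hence $\Delta u_m=g_m+o_P(1)$ and $\mathcal S_{m+1}=\mathcal S_m+\mathbb Ru_m+\mathbb Rg_m$.

The direction $\hat g$ of $g_m$ is uniform on a sphere of dimension $N-O(1)$. It is thus asymptotically orthogonal to every bounded $\mathscr F_m$-measurable vector. Also $\hat g^TJ^i\hat g\to0$ for $i\ge1$, because $\operatorname{tr}J^i=0$. So $J^ig_m$ has vanishing projection on $\mathcal S_{m+1}$, which completes the induction. Finally, $x^T\Delta u_l=x^Tg_l+o_P(1)\to0$. ∎

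#### A.1.3 Conclusion of the proofs

*Proof of Theorem 1.* First let $\kappa=0$. By (1) and Lemmas 1 and 3, $\hat A$ is similar to $\operatorname{diag}(H^{1/2}\Gamma_1H^{1/2},0)+o_P(1)$. The resolvent of the block matrix is bounded, uniformly in $N$, on contours that avoid its spectrum. So the perturbation preserves the number of eigenvalues inside such contours. The nonzero eigenvalues of the block matrix are the zeros of $f(z)=\det(I-H\Gamma_1/z)$.

Now let $\kappa>0$, and fix $\sqrt\kappa<\rho'<\rho$. By (1), $\hat A$ has the nonzero eigenvalues of $PJ+Qbe_N^T$. Put $\mathcal G(z)=(z-P_0J)^{-1}$. By (3) and Lemma 4, w.h.p. the eigenvalues in $|z|>\rho'$ are, with multiplicity, the zeros of
$$f_N(z)=\det\left(I_{2r+1}-\begin{pmatrix}\Omega E^TJ\\e_N^T\end{pmatrix}\mathcal G(z)\begin{pmatrix}E&Qb\end{pmatrix}\right).$$

The coefficient of $z^{-j}$ in $E^TJ\mathcal G(z)E$ is $E^TJ(P_0J)^{j-1}E$. Substitute $P_0=\kappa I+\Delta$ and the expression for $W$ in (3). By Lemma 5, every term containing $\Delta$ vanishes. The coefficient thus tends to $\operatorname{diag}(\kappa^{j-1}\Gamma_j,0)$. By Lemma 1, each Laurent coefficient of the column containing $Qb$ tends to zero.

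Lemma 4 and Cauchy's estimate bound all $j$-th coefficients by $C\rho'^j$ w.h.p. The convergence is therefore uniform on $|z|\ge\rho$. Since the upper left block of $\Omega$ tends to $H-\kappa I$, we obtain
$$f_N(z)=\det\big(I_{2r}-\Omega\operatorname{diag}(\Phi(z),0)\big)+o_P(1)=f(z)+o_P(1)$$
uniformly there. As $f(\infty)=1$, the function $f$ has finitely many zeros in $|z|\ge\rho$. Rouché's theorem gives the result. ∎

**Remark 1.** With $b$ set to zero, this proof uses only (2) and $H_N\to H$. So Theorem 1 also holds for $M_1$. Moreover, $(z-M_1)^{-1}=Q^T(z-PJ)^{-1}Q$ is bounded on compact subsets of $\{|z|>\sqrt\kappa,\ f(z)\ne0\}$. This follows from the Woodbury identity when $\kappa>0$ and from Lemma 3 when $\kappa=0$.

*Proof of Corollary 1.* Here $\Phi(z)=\Lambda(z-\kappa\Lambda)^{-1}$, so
$$f(z)=\frac{\det(z-H\Lambda)}{\det(z-\kappa\Lambda)}.$$
Since $\|\Lambda\|\le1$, the denominator has no zero outside the noise disc. ∎

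### A.2 Proof of Theorem 2, Shrinkage under White Noise

Rotate $V$ so that $\Theta$ is diagonal. Write $X=\sqrt NU\Theta_N^{1/2}V^T$, with $U^TU=I_r$ and $\Theta_N\to\Theta$. Then $Y^TY/N=TT^T+\mathcal W$, where
$$T=V\Theta_N^{1/2}+\Xi^TU/\sqrt N,\qquad\mathcal W=\Xi^T(I-UU^T)\Xi/N .$$
The Wishart matrix $\mathcal W$ is orthogonally invariant and independent of $T$.

Let $m=m(\zeta)$ be the Stieltjes transform of $\mu_c$. It satisfies $\zeta=-1/m+c/(1+m)$. For $\operatorname{Im}\zeta>0$ and $\mathcal R=(\mathcal W-\zeta)^{-1}$, invariance gives
$$V^T\mathcal RV\to mI,\qquad V^T\mathcal RT\to m\Theta^{1/2},\qquad T^T\mathcal RT\to m(I+\Theta).$$
By the Woodbury identity, $V^T(Y^TY/N-\zeta)^{-1}V\to\operatorname{diag}(m_{\theta_i})$, where
$$m_\theta=m-\frac{\theta m^2}{1+(1+\theta)m}=\frac{m(1+m)}{1+(1+\theta)m}.$$
Since $Y^TY/N$ is bounded, its spectral measure compressed to $V$ converges weakly to $\operatorname{diag}(\nu_{\theta_i})$. Here $\nu_\theta$ is the probability measure with Stieltjes transform $m_\theta$.

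Put $g(\theta)=(1+\theta)(c+\theta)/\theta\ge c_+$. The equation for $m$ gives
$$\theta\,(g(\theta)-\zeta)\,m(1+m)=\big(1+(1+\theta)m\big)\big(\theta+(c+\theta)m\big).\tag{5}$$
Hence $\theta(g(\theta)-\zeta)m_\theta-\theta=(c+\theta)m$. By uniqueness of Stieltjes transforms,
$$\theta\,(g(\theta)-x)\,\nu_\theta(dx)=(c+\theta)\,\mu_c(dx).\tag{6}$$

This determines $\nu_\theta$ away from $g(\theta)$. Its mass at that point is $1+(c+\theta)m(g(\theta))/\theta$. For real $\zeta\ge c_+$, $m(\zeta)$ is the root of smaller modulus of its quadratic equation. By (5), the roots at $g(\theta)$ are $-1/(1+\theta)$ and $-\theta/(c+\theta)$. So the mass is $(\theta^2-c)_+/(\theta(1+\theta))$. It is positive only if $g(\theta)>c_+$, and therefore $\nu_\theta$ has no atom at $t_\kappa$.

Interlacing gives $\sigma_k(Y)\ge\sigma_k(\Xi V_\perp)$ and $\sigma_{k+1}(Y)\le\sigma_{k+1-r}(\Xi V_\perp)$. The squares of both right sides, divided by $N$, tend to $t_\kappa$. For every $\epsilon>0$ we thus have w.h.p.
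$$\mathbf 1_{(t_\kappa+\epsilon,\infty)}(Y^TY/N)\preceq P\preceq\mathbf 1_{(t_\kappa-\epsilon,\infty)}(Y^TY/N).$$
It follows that $H_N\to\operatorname{diag}\big(\nu_{\theta_i}((t_\kappa,\infty))\big)$, which equals $h_\kappa(\Theta)$ by (6).

For $\kappa=0$, only the atom at $g(\theta)$ lies above $t_\kappa$. For $\kappa=c<1$, only the atom of $\mu_c$ at zero contributes to the integral. This gives the two special cases. ∎

### A.3 Proof of Theorem 3, Inconsistency of the Standard Corrections

Put $g_i=g(\theta_i)$ and $h_i=h_0(\theta_i)$. By Section A.2, the limiting spectral measure has atoms $h_ie_ie_i^T$ at the distinct points $g_i>c_+$. Also, w.h.p. at most $r$ eigenvalues of $Y^TY/N$ exceed $c_++\epsilon$. Hence $\Sigma_k^2/N\to\operatorname{diag}(g_i)$ and, after a choice of signs, $V^TQ\to H^{1/2}$.

Since $k=r$, this means $Q=\Psi+o_P(1)$. Lemmas 1 and 3 give
$$b\to0,\qquad M_1\to H^{1/2}\Lambda H^{1/2},\qquad Q^Te_1=H^{1/2}V^Te_1+o_P(1).$$
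From (1) and $JJ^T=I-e_1e_1^T$,
$$\tilde Y\tilde Y^T=\Sigma_k^2,\quad\tilde Y_+\tilde Y^T=\Sigma_k(M_1+o_P(1))\Sigma_k,\quad\tilde Y_+\tilde Y_+^T=\Sigma_k(I-Q^Te_1e_1^TQ+o_P(1))\Sigma_k.\tag{7}$$

**(a)** Here $\Lambda=\lambda$ and $(V^Te_1)^2\to1-\lambda^2$. Therefore
$$\hat\lambda_{\rm nc}\to\frac{\lambda h_0(\theta)}{1-1/g(\theta)},\qquad\hat\lambda_{\rm fb}^2=\frac{\|\tilde Y_+\|^2}{\|\tilde Y\|^2}\to1-h_0(\theta)(1-\lambda^2).$$
The first limit simplifies to the stated expression.

**(b)** Here $\Lambda$ is the rotation by $\omega$, and $V^Te_1\to0$. Put
$$p_i=g_ih_i,\qquad n_i=g_i-p_i=(1+c/\theta_i)^2,\qquad\gamma=\sqrt{p_1p_2}\sin\omega .$$
Note that $g_1>g_2$ and $n_1<n_2$. By (7), the Gram matrix of the stacked data, divided by $N$, tends to
$$\begin{pmatrix}D&C^T\\C&D\end{pmatrix},\qquad D=\operatorname{diag}(g_i),\quad C=\operatorname{diag}(\sqrt{p_i})\,\Lambda\operatorname{diag}(\sqrt{p_i}).$$

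Let $Z=\operatorname{diag}(1,-1)$. As $ZC=C^TZ$, the limit preserves the two subspaces $\{(u,\pm Zu)\}$. It acts on them by
$$D\pm ZC=\begin{pmatrix}g_1\pm p_1\cos\omega&\mp\gamma\\\mp\gamma&g_2\mp p_2\cos\omega\end{pmatrix}.$$
Each of these is $\operatorname{diag}(n_1,n_2)$ plus a positive semidefinite matrix of rank one, so its second eigenvalue is at most $n_2$. Its first eigenvalue exceeds $n_2$, because its lower right entry does. The leading two-dimensional eigenspace is therefore separated by a gap and takes one vector from each subspace.

These vectors are given by $u_\pm=(1,\mp e^{-\alpha_\pm})^T$, where
$$\sinh\alpha_\pm=\frac{\delta\pm(p_1+p_2)\cos\omega}{2\gamma},\qquad\delta=g_1-g_2 .$$
The limiting estimator maps $u_\pm$ to $\pm Zu_\pm$. It has determinant $1$ and trace $2\tanh\frac{\alpha_+-\alpha_-}2$.

This trace is strictly decreasing in $\delta>0$, since $\operatorname{arsinh}'$ is even and decreasing on $[0,\infty)$. At $\delta=p_1-p_2$ we have
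$$e^{-\alpha_+}=\sqrt{p_2/p_1}\tan(\omega/2),\qquad e^{-\alpha_-}=\sqrt{p_2/p_1}\cot(\omega/2),$$
and the trace equals $2\cos\omega$. The actual value is $\delta=p_1-p_2-(n_2-n_1)\in(0,p_1-p_2)$. So the trace lies strictly between $2\cos\omega$ and $2$. ∎

### A.4 Proof of Theorem 4, A Consistent Correction

Until the last step, assume the hypotheses of (b). Put $A_j=H\Lambda^j$ and $\tilde V=Q^TV$.

**Lemma 6.** *For fixed $l\ge0$ and $j_1,\dots,j_l\ge1$,*
$$\tilde V^TM_{j_1}\cdots M_{j_l}\tilde V\to A_{j_1}\cdots A_{j_l}H .$$

*Proof.* For $\kappa=0$ this follows from Lemma 3, since $\tilde V=\binom{H_N^{1/2}}{0}$ in that basis.

For $\kappa>0$, the left side is $V^TPJ^{j_1}P\cdots J^{j_l}PV$. By (3), there are bounded $r\times r$ matrices $\alpha,\beta$ with
$$P=\kappa I+V(H-\kappa I)V^T+\Delta+V\alpha V^T\Delta+\Delta V\alpha^TV^T+\Delta V\beta V^T\Delta+o_P(1).$$
Expand the product and split each term into $r\times r$ factors at the occurrences of $V$. Within a factor, any two copies of $\Delta$ are separated by a positive power of $J$. So every term containing $\Delta$ vanishes by Lemma 5.

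In the remaining terms, $V^TJ^iV\to\Lambda^i$. Their limits are exactly the terms obtained by expanding $H\Lambda^{j_1}H\cdots\Lambda^{j_l}H$ with $H=\kappa I+(H-\kappa I)$. ∎

Let $\bar\Pi=\bar R\bar L$ be the spectral projector of $A_1$ for $|z|>\rho$, where $\bar L\bar R=I_s$. Put $\bar B_j=\bar LA_j\bar R$. The matrix $\bar B_1$ is invertible, and $A_1\bar R=\bar R\bar B_1$.

**Lemma 7.** *W.h.p. $\Pi$ has rank $s$. There is a matrix $T$, with $T$ and $T^{-1}$ bounded, such that $B_j=T^{-1}\bar B_jT+o_P(1)$ for every fixed $j\ge1$.*

*Proof.* The rank follows from Remark 1 and Corollary 1. Let $\mathcal K$ be the union of the disc $|z|\le\rho$ and small closed discs around the remaining eigenvalues of $A_1$, all pairwise disjoint. By Remark 1, w.h.p. the spectrum of $M_1$ lies in the interior of $\mathcal K$, and its resolvent is bounded on $\partial\mathcal K$. In particular, $\Pi$ and $L$ are bounded.

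The complement of $\mathcal K$ is connected. By Runge's theorem, some polynomial $p$ is within $\epsilon$ of $0$ on the central disc and within $\epsilon$ of $1$ on the others. Cauchy's formula gives $\|p(M_1)-\Pi\|\le C\epsilon$ w.h.p. and $\|p(A_1)-\bar\Pi\|\le C\epsilon$, with $C$ independent of $\epsilon$. Applying Lemma 6 and letting $\epsilon\to0$ yields
$$\tilde V^T\Pi\tilde V\to\bar\Pi H,\qquad\tilde V^T\Pi M_j\Pi\tilde V\to\bar\Pi A_j\bar\Pi H .$$

Define the bounded $s\times s$ matrices
$$T=\bar L\tilde V^TR,\qquad T'=L\tilde V\Lambda\bar R\bar B_1^{-1}.$$
Since $\Pi=RL$ and $H\Lambda\bar R\bar B_1^{-1}=\bar R$, the two limits give $TT'\to I_s$ and $TB_jT'\to\bar B_j$. ∎

*Proof of (b).* The sequence $\bar B_j=(\bar LH)\Lambda^{j-1}(\Lambda\bar R)$ has a minimal realization with a $q\times q$ state matrix $\Lambda_0$. It is obtained by restricting $\Lambda$ to the reachable subspace and taking the quotient by the unobservable part. So the characteristic polynomial of $\Lambda_0$ divides that of $\Lambda$. Also $q\ge\operatorname{rank}\bar B_1=s$.

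Minimality and Lemma 7 give
$$\mathcal H_i=\mathcal O\Lambda_0^i\,\mathcal C+o_P(1),\qquad i=0,1.$$
Here $\mathcal O$ has $q$ columns, $\mathcal C$ has $q$ rows, and w.h.p. their $q$ singular values lie between positive constants. For small $\tau$, exactly $q$ singular values of $\mathcal H_0$ are therefore kept w.h.p.

Then $\mathcal D=(\mathcal U^*\mathcal O)(\mathcal C\mathcal V)+o_P(1)$ has a bounded inverse, and hence so do both square factors. Consequently
$$\hat\Lambda=(\mathcal C\mathcal V)^{-1}\Lambda_0(\mathcal C\mathcal V)+o_P(1),$$
and its eigenvalues converge to those of $\Lambda_0$. ∎

*Proof of (a).* If $s=r$ in the setting above, then $\bar L=\bar R^{-1}$ and
$$\bar B_1^{-1}\bar B_2=\bar R^{-1}(H\Lambda)^{-1}H\Lambda^2\bar R=\bar R^{-1}\Lambda\bar R .$$
Lemma 7 proves the claim in this case.

It remains to drop the hypotheses on $H_N$. The event in (a) depends only on $P$, and the frame in (2) is independent of $H_N$. So it suffices to prove (a) for the projection (2) along every deterministic sequence $0\preceq H_N\preceq I$. By compactness we may assume $H_N\to H$.

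Choose $\rho'\in(\sqrt\kappa,\rho)$ different from the modulus of every eigenvalue of $H\Lambda$. If fewer than $r$ of these eigenvalues have modulus above $\rho'$, then $\operatorname{rank}\Pi<r$ w.h.p. Otherwise the projector defined with $\rho'$ has rank $r$ w.h.p., and it equals $\Pi$ whenever $\Pi$ has rank $r$. The case already proved then applies. ∎

### A.5 Proof of Corollary 2, Recovery below the PCA Threshold

If $\kappa=0$ and $\Theta\preceq\sqrt c\,I$, then $H=0$ by Theorem 2. So $f\equiv1$, and Theorem 1 gives the first claim.

For the second claim, take $\theta=\sqrt c$, so that $g(\theta)=c_+$. By (6),
$$h_\kappa(\sqrt c)=\nu_{\sqrt c}((t_\kappa,\infty))\ge\frac{\kappa}{c_+-t_\kappa}.$$
The density of $\mu_c$ vanishes like a square root at $c_+$, so $c_+-t_\kappa=O(\kappa^{2/3})$. Hence $h_\kappa(\sqrt c)/\sqrt\kappa\to\infty$ as $\kappa\to0$.

Choose $\kappa$ and $\rho$ with $\sqrt\kappa<\rho<\sigma_{\min}(\Lambda)h_\kappa(\sqrt c)$. By continuity, $\rho<\sigma_{\min}(\Lambda)h_\kappa(\theta)$ on some interval $[\theta_*,\sqrt c]$ with $\theta_*<\sqrt c$. Every eigenvalue of $H\Lambda$ then has modulus at least $\sigma_{\min}(H)\sigma_{\min}(\Lambda)>\rho$. By Theorem 4(b), $\Pi$ has rank $r$ w.h.p., and Theorem 4(a) completes the proof. ∎
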